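# Wasted Utility in Sequential Threshold Procedures for Balancing Fairness and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Hooker balance leximax fairness against total utility by maximizing a sequence of social welfare functions, each of which fixes the next smallest utility. We show that the result can be Pareto dominated, and we determine how far a redesign of the functions can reduce the wasted utility. We consider all procedures in which each stage after the first trades the smallest unfixed utility against the utility beyond the fairness threshold $\Delta$, at a rate between 1 and $W$. The objectives may be nonlinear and may depend on the values already fixed.

With $n$ parties and arbitrary compact feasible sets, every such procedure can waste nearly $(n-1)\Delta$, which is also the worst case for the Chen–Hooker weights. If utility is freely disposable and the stages fix values rather than named parties, the least achievable worst-case waste is $(1+o(1))\,n\Delta/(1+\ln W)$ for $1\le W\le n$. Geometric weights attain this bound and improve on the Chen–Hooker weights by a factor asymptotic to $\ln n$. The lower bound holds even on polytopes in which one solution is both leximax and utilitarian optimal. When, in addition to free disposal, some party always has zero utility, the trade-off is exact: for integers $1\le c\le n-3$, waste can be held to $c\Delta$ if and only if $W\ge(1+1/c)^{n-c-3}$.

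## 1 Introduction

A planner who cares about fairness expects to give up some total utility. A health service may fund costly treatment for a gravely ill patient when the money would yield more life years elsewhere. Such a loss buys something for the disadvantaged. It is a different matter when some parties could be made better off at no cost to anyone. We call utility that is lost in this way *waste*.

A maximizer of a strictly increasing social welfare function (SWF) wastes nothing. Chen and Hooker (2020, 2022), however, combine leximax and utilitarian criteria by means of a sequence of SWFs. The $k$th function gives extra weight to the $k$th smallest utility, provided it lies within $\Delta$ of the smallest. The value obtained for this utility is then frozen. The method has one parameter, uses coefficients no larger than the number $n$ of parties, and responds to the position of every disadvantaged party.

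The stages can work against one another. Consider three patients in the Chen–Hooker healthcare model, with $\Delta=10$. Their utilities without treatment are $(0,1,20)$. Treatment adds $(1,5,3)$ and costs $(1,1,2)$, and the budget is 2. Table 1 shows the objective values, which are defined in Section 3.

**Table 1.** A three-patient example.

| Treated | Utilities | Stage 1 | Stage 2 |
|---|---|---|---|
| none | (0, 1, 20) | 10 | 12 |
| 1 | (1, 1, 20) | 12 | infeasible |
| 2 | (0, 6, 20) | 10 | **22** |
| 1, 2 | (1, 6, 20) | 12 | infeasible |
| 3 | (0, 1, 23) | **13** | 15 |

Stage 1 refuses patient 1 in order to treat patient 3. Stage 2 then drops patient 3 in favor of patient 2. The worst-off patient goes untreated while the money for her treatment is left unspent. Both the leximax and the utilitarian criterion would have treated her.

We ask whether better SWFs would cure this. We keep the sequential structure and the first stage, and we allow any continuous objectives at later stages that value a unit of the smallest unfixed utility at between 1 and $W$ units of utility beyond the threshold. Chen and Hooker use $W=n-1$. We obtain three results.

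First, no redesign helps on general feasible sets. Every procedure can waste nearly $(n-1)\Delta$, and the Chen–Hooker procedure never wastes more.

Second, redesign helps to a limited extent when utility is freely disposable. For $W\le n$, the best possible guarantee is asymptotically $n\Delta/(1+\ln W)$. This is our main result. The lower bound holds for every resolution of ties, on convex feasible sets in which fairness and efficiency do not conflict.

Third, we find the exact trade-off between waste and $W$ on free-disposal problems that are *anchored*, meaning that some party always has zero utility. These problems need not be convex. Holding the waste to a constant multiple of $\Delta$ requires $W$ to be exponential in $n$.

Table 2 summarizes the case $W=n-1$. The upper bounds that exploit free disposal assume that each stage fixes an order statistic, as in Chen and Hooker's definition of social optimality. Their implementation instead fixes the utility of a named party. With natural tie-breaking our lower bounds apply to it as well, but the improvement is lost.

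**Table 2.** Worst-case waste, in units of $\Delta$.

| Problems | Chen–Hooker | Best procedure with $W=n-1$ |
|---|---|---|
| All | $n-1$ | $n-1$ |
| Free disposal | between $n-2$ and $n-1$ | $(1+o(1))\,n/\ln n$ |
| Free disposal, anchored | $(1+o(1))\,n/e$ | $(1+o(1))\,n/\ln n$ |

Section 2 reviews earlier work, and Section 3 defines the procedures. Section 4 treats general feasible sets, and Section 5 analyzes linear objectives under free disposal. The central construction appears in Section 6 and yields the optimal bounds in Section 7. Section 8 examines the implementation that fixes parties, and Section 9 draws some practical lessons.

## 2 Related Schemes and Results

### 2.1 Threshold Criteria

Williams and Cookson (2000) proposed a two-person SWF that switches from maximin to utilitarianism when the utilities differ by more than $\Delta$. Hooker and Williams (2012) extended it to $n$ persons. McElfresh and Dickerson (2018) introduced a leximax component that chooses among optimal solutions, using a ranking of the parties given in advance. Chen and Hooker wanted leximax to do more than break ties, and this led them to a sequence of SWFs. We follow the 2020 version of their paper.

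The closest precedent for our results is in that paper. It proves that each SWF satisfies the transfer condition of Chateauneuf and Moyes, but observes that the procedure as a whole need not. Elçi, Hooker and Zhang (2022) study the solutions of threshold criteria under a budget constraint. We know of no earlier bound on the Pareto inefficiency of the procedure or its variants. The price of fairness of Bertsimas, Farias and Trichakis (2011) is a different quantity, since it can be large for Pareto optimal solutions.

### 2.2 Inconsistent Planning

Strotz (1955) studied a planner whose objective changes as a plan is carried out, and Phelps and Pollak (1968) showed that such changes can produce Pareto inefficiency. Kleinberg and Oren (2014) gave a worst-case analysis for present-biased agents in graphs. The qualitative phenomenon in Table 1 is therefore familiar. Here the successive objectives are chosen by a designer, and we ask how well they can be chosen.

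### 2.3 Online Trading

The factor $1+\ln W$ is known from one-way trading and online knapsack problems with prices in $[1,W]$ (El-Yaniv et al. 2001; Zhou, Chakrabarty and Lukose 2008; Lin et al. 2019). We borrow from this work the idea of a price schedule that has a flat part and a geometric part. We use such a schedule both to set the weights and to construct a bad feasible set for an arbitrary procedure.

## 3 Defining the Procedures

A *problem* is a nonempty compact set $\mathcal U\subset\mathbb R^n_+$ of utility vectors. We assume $\Delta>0$ and, in the theorems, $n\ge4$. Let $\langle u\rangle=(u_{\langle1\rangle},\ldots,u_{\langle n\rangle})$ be $u$ sorted in nondecreasing order. The *fair region* is the interval $[u_{\langle1\rangle},u_{\langle1\rangle}+\Delta]$. Define

$$
S_k(u)=\min\{u_{\langle k\rangle}-u_{\langle1\rangle},\Delta\},\qquad
E(u)=\sum_{i=1}^n(u_i-u_{\langle1\rangle}-\Delta)^+ .
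$$

We call $E(u)$ the *excess*. Apart from a constant, the Hooker–Williams SWF is $F_1(u)=nu_{\langle1\rangle}+E(u)$.

A *threshold procedure with priority bound $W\ge1$* has $n$ stages. Stage 1 maximizes $F_1$ over $\mathcal U$. Stage $k\ge2$ solves

$$
\max\big\{\Phi_k(S_k(u),E(u))\;\big|\;u\in\mathcal U,\ \ u_{\langle j\rangle}=\bar u_j\text{ for }j<k\big\}.
$$

Each stage $k$ sets $\bar u_k$ to the $k$th smallest utility in an optimal solution. The solution chosen at stage $n$ is an *outcome*, and its sorted form is $\bar u$.

The function $\Phi_k(s,t)$ is defined for $0\le s\le\Delta$ and $t\ge0$. It may depend in any way on $n$, $\Delta$ and $\bar u_1,\ldots,\bar u_{k-1}$, but not otherwise on $\mathcal U$. It must be continuous and strictly increasing in $t$, and for $s<s'$ it must satisfy

$$
\Phi_k(s',t')>\Phi_k(s,t)\quad\text{if }t-t'<s'-s, \tag{1}
$$

$$
\Phi_k(s',t')\le\Phi_k(s,t)\quad\text{if }t-t'\ge W(s'-s). \tag{2}
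$$

Condition (1) says that a disadvantaged party counts at least as much as an advantaged one. Condition (2) limits the cost of this priority. Every threshold procedure returns a leximax solution when $\Delta$ exceeds all feasible utility differences.

A procedure is *weighted* if $\Phi_k(s,t)=w_ks+t$ for constants $w_2\ge\cdots\ge w_n\ge1$. It then has priority bound $w_2$. The Chen–Hooker procedure is the weighted procedure with $w_k=n-k+1$, since these are the objectives of its mixed integer models up to constants. It stops once $\bar u_k$ leaves the fair region. This makes no difference, because the remaining stages would maximize $E$ and so would only choose among the optimal solutions of stage $k$.

The *waste* of an outcome $u$ is

$$
\max\Big\{\sum_i(v_i-u_i)\;\Big|\;v\in\mathcal U,\ v\ge u\Big\}.
$$

The *worst-case waste* on a class of problems is the supremum over those problems and their outcomes.

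For $Z\subset\mathbb R^n_+$, let $\mathcal D(Z)=\{y\ge0\mid y\le z\text{ for some }z\in Z\}$. This is a polytope when $Z$ is. A problem has *free disposal* if $\mathcal U=\mathcal D(\mathcal U)$, and it is *anchored* if some coordinate is zero throughout $\mathcal U$.

A feasible vector is *ideal* if it maximizes $\sum_{i\le k}u_{\langle i\rangle}$ over $\mathcal U$ for every $k$. An ideal vector is both leximax and utilitarian optimal. In fact it maximizes every symmetric nondecreasing SWF that satisfies the Pigou–Dalton condition (Marshall, Olkin and Arnold 2011, 3.A.8).

In the proofs we rescale so that $\Delta=1$, and we use two elementary facts. First, $y\le z$ implies $\langle y\rangle\le\langle z\rangle$. If $Z$ consists of sorted vectors, we may therefore consider only sorted vectors when solving a stage over $\mathcal D(Z)$. Second,

$$
F_1(u)=u_{\langle1\rangle}+\sum_{i=2}^n\max\{u_{\langle1\rangle},\,u_{\langle i\rangle}-1\}. \tag{3}
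$$

Thus $F_1$ is nondecreasing, and it is convex on the set of sorted vectors.

## 4 Waste on General Feasible Sets

Waste can arise whenever later stages overrule the first. Suppose an outcome $u$ does not maximize $F_1$, and add $u+(\delta,\ldots,\delta)$ to $\mathcal U$ for a small $\delta>0$. The new vector is suboptimal at stage 1 and infeasible afterwards. So $u$ is still an outcome, and it is now strictly dominated.

To measure this effect we track the excess. For a run of a weighted procedure, let $y^k$ be the solution chosen at stage $k$, and put

$$
t_k=E(y^k),\qquad s_k=S_k(\bar u),\qquad d_k=s_k-s_{k-1}\quad(k\ge 2).
$$

The $d_k$ are nonnegative and sum to at most 1.

**Lemma 1.** *For $k=1,\ldots,n$, we have $t_k\le E(\bar u)+\sum_{j=k+1}^{n-1}w_jd_j$.*

*Proof.* The vector $y^{j-1}$ is feasible at stage $j$, and $S_j(y^{j-1})\ge s_{j-1}$. Hence $w_js_{j-1}+t_{j-1}\le w_js_j+t_j$, or $t_{j-1}\le t_j+w_jd_j$. The objective of stage $n$ is strictly increasing in $u_{\langle n\rangle}$, the only order statistic not yet fixed. Therefore $t_{n-1}\le t_n=E(\bar u)$. Adding these inequalities proves the lemma. $\square$

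**Theorem 2.**

*(a) If a weighted procedure has $w_k\le n-k+1$ for all $k$, every outcome has total utility within $(n-1)\Delta$ of the maximum. In particular, its waste is at most $(n-1)\Delta$.*

*(b) For every threshold procedure and every $\epsilon>0$, there is a triangle $\mathcal U$ on which the outcome is unique, is strictly dominated by an ideal vector, and has waste at least $(n-1-\epsilon)\Delta$.*

*Proof.* (a) Let $v$ be feasible. By (3) and Lemma 1,

$$
\sum_iv_i-(n-1)\le F_1(v)\le n\bar u_1+t_1\le n\bar u_1+E(\bar u)+\sum_{j=2}^n(n-j+1)d_j .
$$

The last sum equals $\sum_ks_k$, so the right-hand side equals $\sum_i\bar u_i$.

(b) For $0<\eta<1/(3n)$, let $\mathcal U$ be the triangle with vertices

$$
x=(0,\ldots,0,1+2n\eta),\qquad u=(0,3n\eta,\ldots,3n\eta),\qquad v=(\eta,1,\ldots,1).
$$

All its points are sorted, and a comparison of partial sums shows that $v$ is ideal. The values of $F_1$ at the vertices are $2n\eta$, $0$ and $n\eta$. By convexity, $x$ is the only optimal solution of stage 1.

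Stage 2 is therefore restricted to the points $z=(1-\lambda)x+\lambda u$. These have $S_2(z)=3n\eta\lambda$ and $E(z)\le2n\eta(1-\lambda)$. By (1), $u$ is strictly preferred to every other such point. Fixing $\bar u_2=3n\eta$ leaves only $u$ feasible. Its waste exceeds $(n-1)(1-3n\eta)$, and $\eta$ can be arbitrarily small. $\square$

## 5 Weighted Procedures under Free Disposal

In Theorem 2(b), the first stage removes the ideal vector from consideration. Under free disposal a trimmed copy of it remains available at every stage, and this limits the waste. For a positive sequence $w=(w_2,w_3,\ldots)$ define

$$
\Gamma_j(w)=w_j\sum_{k=2}^{j-1}\frac1{w_k},\qquad\text{so that}\qquad
\Gamma_{j+1}(w)=\frac{w_{j+1}}{w_j}\big(\Gamma_j(w)+1\big). \tag{4}
$$

**Theorem 3.** *For a weighted procedure, let $\Gamma=\max_{3\le j\le n-1}\Gamma_j(w)$. The worst-case waste on free-disposal problems is at most $(\Gamma+w_2)\Delta$. On anchored free-disposal problems it is exactly $\Gamma\Delta$, even if only polytopes are allowed.*

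*Proof.* Let $v$ be a feasible vector that dominates an outcome, so that $\langle v\rangle\ge\bar u$. For $k\ge2$, consider the sorted vector

$$
h=(\bar u_1,\ldots,\bar u_{k-1},v_{\langle k\rangle},\ldots,v_{\langle n\rangle}).
$$

Some permutation of $h$ lies below $v$ and is therefore feasible at stage $k$. Thus $w_kS_k(h)+E(h)\le w_ks_k+t_k$.

Write $v_{\langle k\rangle}-\bar u_k=a+b$, where $a=S_k(h)-s_k\ge0$ is the part of the gain inside the fair region and $b\ge0$ is the part outside. Then $E(h)\ge E(\bar u)+b$. Lemma 1 and the monotonicity of the weights give

$$
w_ka+b\le\sum_{j=k+1}^{n-1}w_jd_j\le w_k(1-s_k).
$$

If $b>0$, then $a=1-s_k$, which contradicts this inequality. So $b=0$, and

$$
\sum_{k=2}^n(v_{\langle k\rangle}-\bar u_k)\le\sum_{k=2}^n\frac1{w_k}\sum_{j=k+1}^{n-1}w_jd_j=\sum_{j=3}^{n-1}d_j\Gamma_j(w)\le\Gamma .
$$

In an anchored problem, $v_{\langle1\rangle}=\bar u_1=0$. In general, (3) and Lemma 1 give

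$$
v_{\langle1\rangle}-\bar u_1\le F_1(v)-F_1(\bar u)\le t_1-E(\bar u)\le w_2 .
$$

This proves both upper bounds.

For the lower bound, let $j$ attain $\Gamma$, take $0<\theta<1$, and define the sorted vectors

$$
x=(0,\ldots,0,1+\theta w_j),\qquad
v=\Big(0,\ \theta^2\frac{w_j}{w_2},\ldots,\theta^2\frac{w_j}{w_{j-1}},\ 1,\ldots,1\Big).
$$

Let $\mathcal U=\mathcal D(\operatorname{conv}\{x,v\})$. At a vector below $(1-\lambda)x+\lambda v$, the objective of stage $k$ with $2\le k<j$ is at most $\lambda\theta^2w_j+(1-\lambda)\theta w_j$. As long as only zeros have been fixed, $x$ is feasible and has value $\theta w_j$. Optimality then requires $\lambda=0$, so all these stages fix the value 0.

At stage $j$ the bound is $\lambda w_j+(1-\lambda)\theta w_j$. The vector consisting of $j-1$ zeros followed by ones has value $w_j$. Optimality now requires $\lambda=1$ and $\bar u_j=1$. Every outcome therefore lies below $v$ and wastes $\theta^2\Gamma$. We let $\theta\to1$. $\square$

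**Theorem 4.** *On anchored free-disposal problems, the worst-case waste of the Chen–Hooker procedure is*

$$
\Delta\max_{2\le m\le n-2}\ m\sum_{i=m+1}^{n-1}\frac1i=\Big(\frac ne+O(1)\Big)\Delta .
$$

*On all free-disposal problems it lies between $(n-2)\Delta$ and $(n-1)\Delta$. Both statements remain true if only polytopes are allowed.*

*Proof.* The first formula is Theorem 3 with $m=n-j+1$. The expression being maximized is within 1 of $m\ln((n-1)/m)$, which gives the estimate.

The upper bound in the second statement is Theorem 2(a). For the lower bound, take a small $\epsilon>0$ and let $\mathcal U=\mathcal D(\operatorname{conv}\{x,v\})$, where

$$
x=(0,\ldots,0,\,n(n-1)-\epsilon),\qquad v=(n-2-2\epsilon,\,n,\ldots,n).
$$

By (3), $F_1(x)=F_1(v)+\epsilon$. Since $F_1$ is nondecreasing, and convex on the segment, stage 1 fixes $\bar u_1=0$. The objective of stage 2 at $y$ is then at most $\sum_{i\ge2}y_{\langle i\rangle}\le n(n-1)$. This value is attained only by $(0,n,\ldots,n)$. That vector is the outcome, and it wastes $n-2-2\epsilon$. $\square$

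## 6 A Lower Bound for All Threshold Procedures

The example in Theorem 3 depends on linearity. A nonlinear objective might accept only part of the improvement offered to it, and a history-dependent one might react to earlier acceptances. We now give a construction that handles all such behavior.

The idea is to let stage $k$ raise the smallest unfixed utility at a price of $p_k$ units of excess per unit. Prices fall from stage to stage, and we record what the procedure buys. Each purchase spends excess that earlier stages had chosen to preserve. We then add one vector $v$ that offers every earlier stage almost what this excess would have bought at its own price. Each stage rejects the offer, and yet $v$ dominates the outcome.

Convexity creates a further difficulty. A mixture of $v$ with the solution of an early stage may be feasible at a later stage and upset its decision. We prevent this by spreading the excess of $v$ over $r$ parties, while the competing solutions concentrate their excess in one.

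**Lemma 5.** *Consider a threshold procedure with priority bound $W$. Let $3\le N\le n-1$ and $r=n-N$. Choose prices $W\ge p_2\ge\cdots\ge p_N>0$ with $p_N<1$, and put*

$$
J=\{j\mid p_j<W\},\qquad\gamma=\min_{j\in J}\Gamma_j(p).
$$

*(a) For each $0<\theta<1$, there is an anchored free-disposal problem with a feasible vector $v$ such that every outcome $u$ satisfies $u\le v$ and $\sum_i(v_i-u_i)\ge\theta\gamma\Delta$.*

*(b) If $p_j\le r-1$ for all $j\in J$, the problem can be chosen to be a polytope in which $v$ is ideal.*

*Proof.* We proceed in four steps.

*Step 1: Recording the purchases.* Set $s_1=0$ and $t_1=3W$. For $k=2,\ldots,N$, let $\Phi_k$ be the objective that the procedure uses after fixing $s_1,\ldots,s_{k-1}$, and let $b_k=p_ks_{k-1}+t_{k-1}$. Define $s_k$ to be the smallest maximizer of

$$
\Phi_k(s,\,b_k-p_ks)\quad\text{over }s\in[s_{k-1},1].
$$

Set $t_k=b_k-p_ks_k$ and $d_k=s_k-s_{k-1}$. Then

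$$
t_j-t_k=\sum_{i=j+1}^kp_id_i\le W(s_k-s_j)\qquad(j\le k). \tag{5}
$$

In particular, the second argument of $\Phi_k$ is always at least $2W$, and $t_N\ge2W$. By (2), $d_k=0$ when $p_k=W$. By (1) and $p_N<1$, we have $s_N=1$. Thus

$$
d_k=0\ \text{ for }k\notin J,\qquad\sum_{j\in J}d_j=1. \tag{6}
$$

*Step 2: Defining the problem.* For each $j$ with $s_j<1$, let

$$
x^j=(s_1,\ldots,s_j,\ s_j,\ldots,s_j,\ 1+t_j).
$$

Define $v$ by $v_1=0$ and

$$
v_k=s_k+\theta\,\frac{t_k-t_N}{p_k}\quad(2\le k\le N),\qquad v_i=1+\frac{t_N}r\quad(i>N).
$$

For $2\le k\le N$, equation (5) gives

$$
v_k=\sum_{j=2}^kd_j+\sum_{j=k+1}^N\theta\frac{p_j}{p_k}d_j .
$$

The coefficient of each $d_j$ is at most 1 and is nondecreasing in $k$. Hence $v$ is sorted, $v_N=1$, and $E(v)=t_N$. Each $x^j$ is also sorted, with $E(x^j)=t_j$.

Let $X$ consist of $v$ and the vectors $x^j$. Take $Z=X$ in part (a) and $Z=\operatorname{conv}X$ in part (b). The problem $\mathcal U=\mathcal D(Z)$ is anchored and has free disposal. It contains

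$$
u^*=(s_1,\ldots,s_N,v_{N+1},\ldots,v_n)\le v .
$$

*Step 3: No vector offers better terms.* We claim that for $2\le k\le N$ and any $z\in Z$ with $z_{k-1}\ge s_{k-1}$,

$$
p_kz_k+E(z)\le b_k,\quad\text{with strict inequality if }z_k>s_k. \tag{7}
$$

By the definition of $v_k$,

$$
p_kv_k+t_N=b_k-(1-\theta)(t_k-t_N)\le b_k, \tag{8}
$$

and the inequality is strict if $v_k>s_k$. This proves (7) for $z=v$.

Next define the affine function

$$
L(z)=p_kz_k+(z_n-1)+W(z_{k-1}-s_{k-1}).
$$

If $j\ge k$, then $L(x^j)=p_ks_k+t_j\le b_k$. If $j<k$, then (5) gives

$$
L(x^j)=p_ks_j+t_j-W(s_{k-1}-s_j)\le p_ks_{k-1}+t_{k-1}=b_k .
$$

Since $E(x^j)=x^j_n-1$ and $x^j_k\le s_k$, this proves (7) for $z=x^j$. The claim is now established in part (a).

In part (b) we have $r\ge2$, because $N\in J$. Each $z\in Z$ satisfies $z_1=0$, $z_N\le1\le z_n$, and $z_{N+1}=\cdots=z_{n-1}$. Consequently

$$
E(z)=\max\Big\{z_n-1,\ \sum_{i>N}(z_i-1)\Big\}.
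$$

We treat the two terms separately. For the first, $r\ge2$ and $t_N\ge2W$ give

$$
L(v)\le p_kv_k+t_N/2+W\le p_kv_k+t_N .
$$

By (8), $L\le b_k$ on $X$ and hence on $Z$. When $z_{k-1}\ge s_{k-1}$, it follows that

$$
p_kz_k+(z_n-1)\le L(z)\le b_k. \tag{9}
$$

For the second term, (5), (6) and the hypothesis of (b) imply $t_j-t_N\le(r-1)(1-s_j)$. Therefore

$$
\sum_{i>N}(x^j_i-1)=t_j-(r-1)(1-s_j)\le t_N=\sum_{i>N}(v_i-1). \tag{10}
$$

Also $z_k\le v_k$ throughout $Z$. So

$$
p_kz_k+\sum_{i>N}(z_i-1)\le p_kv_k+t_N\le b_k. \tag{11}
$$

If $z_k>s_k$, then $v_k>s_k$, and $v$ has positive weight in the convex combination that defines $z$. Then (8) is strict, and so are (9) and (11). This proves (7).

We also note that $x^j_i\le v_i$ for $i<n$, and that (10) then gives $\sum_ix^j_i\le\sum_iv_i$. Every partial sum of $v$ is thus maximal over $Z$, and $v$ is ideal in part (b).

*Step 4: Running the procedure.* We show by induction that every run fixes $\bar u_k=s_k$ for $k\le N$. Stage 1 fixes $s_1=0$ because the problem is anchored.

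Let $y$ be a sorted vector that is feasible at stage $k\ge2$, with $y\le z\in Z$. Then $z_{k-1}\ge s_{k-1}$, $S_k(y)=y_k\in[s_{k-1},1]$, and $E(y)\le E(z)$. By (7) and the choice of $s_k$,

$$
\Phi_k(y_k,E(y))\le\Phi_k(y_k,\,b_k-p_ky_k)\le\Phi_k(s_k,t_k).
$$

The first inequality is strict if $y_k>s_k$. The second is strict if $y_k<s_k$, since $s_k$ is the smallest maximizer. The value $\Phi_k(s_k,t_k)$ is attained by $x^k$ if $s_k<1$, and by $u^*$ if $s_k=1$. Hence $\bar u_k=s_k$.

Now let $u$ be an outcome, with $u\le z\in Z$. Then $z_N\ge\bar u_N=1$. Since every $x^j_N<1$, this forces $z=v$. Thus $u\le v$ and $\langle u\rangle\le u^*$. Using (5) and (6), we conclude that

$$
\sum_i(v_i-u_i)\ge\sum_{k=2}^N(v_k-s_k)=\theta\sum_{k=2}^N\frac1{p_k}\sum_{j=k+1}^Np_jd_j=\theta\sum_{j\in J}d_j\Gamma_j(p)\ge\theta\gamma.\qquad\square
$$

## 7 The Best Achievable Waste

Theorem 3 bounds the waste from above by the largest $\Gamma_j$, and Lemma 5 bounds it from below by the smallest $\Gamma_j$ with $j\in J$. A sequence that holds $\Gamma_j$ constant makes the two bounds meet. For an integer $1\le c\le n-3$, define the *geometric weights*

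$$
w_k=\Big(1+\frac1c\Big)^{n-1-\max\{k,\,c+2\}}\quad(2\le k\le n-1),\qquad w_n=1. \tag{12}
$$

By (4), they satisfy $\Gamma_j(w)=\min\{j-2,c\}$ for $j\le n-1$.

**Theorem 6.** *Let $c$ be an integer with $1\le c\le n-3$, and let $W\ge1$. Some threshold procedure with priority bound $W$ has worst-case waste at most $c\Delta$ on anchored free-disposal problems if and only if*

$$
W\ge\Big(1+\frac1c\Big)^{n-c-3}.
$$

*Proof.* If the inequality holds, the weights (12) have $w_2\le W$ and $\Gamma=c$, and Theorem 3 applies.

If it fails, choose $1<\rho<1+1/c$ with $\rho^{n-c-3}>W$. Apply Lemma 5(a) with $N=n-1$ and $p_k=W\rho^{-(k-c-2)^+}$. Then $p_N<1$ and $J=\{c+3,\ldots,n-1\}$. Since $\Gamma_{c+2}(p)=c$, induction with (4) gives $\Gamma_j(p)\ge(c+1)/\rho>c$ for all $j\in J$. The waste exceeds $c$ when $\theta$ is close to 1. $\square$

Nonlinearity and history dependence therefore give no advantage in meeting these targets. We next allow unanchored problems in the upper bound and require convexity in the lower bound.

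**Theorem 7.** *The following hold as $n\to\infty$, uniformly for $1\le W\le n$.*

*(a) Some weighted procedure with priority bound $W$ wastes at most $(1+o(1))\,n\Delta/(1+\ln W)$ on every free-disposal problem.*

*(b) For every threshold procedure with priority bound $W$, there is an anchored free-disposal polytope with an ideal vector $v$ such that every outcome $u$ satisfies $u\le v$ and*

$$
\sum_i(v_i-u_i)\ge(1-o(1))\frac{n\Delta}{1+\ln W}.
$$

*Proof.* (a) Let $V=\min\{W,n/\ln^2n\}$, and use the weights (12) with

$$
c=\min\{n-3,\ \lceil n/(1+\ln V)\rceil\}.
$$

If $c=n-3$, then $w_2=1$. Otherwise $w_2\le\exp(n/c-1)\le V$. By Theorem 3, the waste is at most

$$
c+V\le\frac n{1+\ln V}+1+\frac n{\ln^2n}.
$$

The last two terms are $o(n/\ln n)$. If $V\ne W$, then both $\ln V$ and $\ln W$ lie between $\ln n-2\ln\ln n$ and $\ln n$. Part (a) follows.

(b) Put

$$
R=\min\{W,\ n/\sqrt{\ln n}\},\qquad r=\lceil R\rceil+1,\qquad N=n-r,
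$$

$$
c=\frac{N-3-\ln R}{W/R+\ln R},\qquad a=\lceil cW/R\rceil .
$$

Here $c$ is a real number, and it is positive for large $n$. These choices give

$$
N-a-2>N-3-cW/R=(c+1)\ln R\ge0. \tag{13}
$$

Define the prices

$$
p_k=\begin{cases}W,&2\le k\le a+1,\\ R\,(1+1/c)^{-(k-a-2)},&a+2\le k\le N.\end{cases}
$$

Since $\ln(1+1/c)\ge1/(c+1)$, inequality (13) implies $p_N<1$. Every $j\in J$ has $j\ge a+2$ and $p_j\le R\le r-1$. Moreover $\Gamma_{a+2}(p)=aR/W\ge c$, so (4) gives $\Gamma_j(p)\ge c$ for all $j\ge a+2$. Lemma 5(b) with $\theta=1-1/n$ now yields the required polytope, with $\sum_i(v_i-u_i)\ge(1-1/n)c$.

It remains to estimate $c$. Its numerator is $(1-o(1))n$. If $R=W$, its denominator is $1+\ln W$. Otherwise the denominator is at most $\sqrt{\ln n}+\ln W$, and $\ln W\ge\ln n-\frac12\ln\ln n$. In both cases $c\ge(1-o(1))\,n/(1+\ln W)$. $\square$

For $W=n-1$ and large $n$, the weights in part (a) also retain the guarantee on total utility in Theorem 2(a). Indeed $w_2\le n-c-1$, so $w_k\le n-k+1$ for $k\le c+2$. The same inequality holds at $k=n-1$ and $k=n$, and convexity of the exponential extends it to the indices between.

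## 8 Fixing Parties Rather Than Values

Chen and Hooker define social optimality in terms of order statistics, but their optimization models make a further commitment. Each stage selects a party with the smallest unfixed utility, freezes that party's utility, and requires the remaining parties to receive at least as much. We call this the *indexed implementation* of a procedure.

We suppose that each stage returns an optimal solution that is undominated among the feasible solutions of that stage. Breaking ties by total utility ensures this. We also suppose that ties among parties go to the lowest index.

**Theorem 8.** *Under these conventions, Theorem 2 and the lower bounds in Theorems 3, 4, 6 and 7 hold for the indexed implementation. In addition, for $n\ge5$, the indexed implementation of every threshold procedure has worst-case waste at least $(n-4)\Delta$ on anchored free-disposal problems.*

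*Proof.* The proofs of Lemma 1 and Theorem 2(a) apply unchanged.

Each of our lower-bound examples has the form $Z$ or $\mathcal D(Z)$, where $Z$ consists of sorted vectors. Suppose parties $1,\ldots,k-1$ have been fixed. An undominated solution of stage $k$ has the form $(\bar u_1,\ldots,\bar u_{k-1},z_k,\ldots,z_n)$ with $z\in Z$. It is sorted, so party $k$ is fixed next. Furthermore, the feasible solutions of stage $k$ have the same sorted forms in the two implementations. By induction, an indexed run is also a run in the sense of Section 3, and the lower bounds carry over.

For the last statement, take $0<\eta<1/(2nW)$ and let $\mathcal U=\mathcal D(\{x,v\})$, where

$$
x=\big(0,\eta,2\eta,\ldots,(n-2)\eta,\ \tfrac52\big),\qquad v=(0,1,\ldots,1,\ x_{n-2},\ 1,\ 2).
$$

Stage 1 fixes party 1 at zero. Suppose each party $i<k$ has been fixed at $x_i$, where $2\le k\le n-1$. The undominated solutions of stage $k$ are $x$ and $v^k=(x_1,\ldots,x_{k-1},v_k,\ldots,v_n)$.

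For $k\le n-2$, their values of $(S_k,E)$ are $(x_k,\frac32)$ and $(x_{n-2},1)$. Since $W(x_{n-2}-x_k)<\frac12$, condition (2) and strict monotonicity in $t$ select $x$. For $k=n-1$ the values are $(x_{n-1},\frac32)$ and $(1,1)$, and (1) selects $v^{n-1}$. This vector is the outcome. Its waste is $\sum_{i=2}^{n-3}(1-x_i)$, which tends to $n-4$ as $\eta\to0$. $\square$

## 9 Practical Implications

The geometric weights change one coefficient in each stage objective, and their effect is visible at moderate sizes. Take $n=50$, where the largest Chen–Hooker weight $w_k$ is 49.

- On anchored free-disposal problems, the Chen–Hooker procedure has worst-case waste of about $17.7\Delta$. The weights (12) with $c=10$ reduce this to $10\Delta$, and the largest of them is about 34.
- On the same problems, a guarantee of $9\Delta$ requires $W>54$, and a guarantee of $\Delta$ requires $W\ge2^{46}$. A very small guarantee thus calls for the kind of coefficients that Chen and Hooker count against weighted formulations of leximax.
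- On all free-disposal problems, $c=16$ keeps the waste below $23\Delta$, compared with a worst case of at least $48\Delta$ for the original weights.

By Theorem 8, these gains require that frozen values can be reassigned among the parties, unless the problem has additional structure such as a fixed ranking.

One might instead append a step that replaces the outcome with a Pareto optimal vector that dominates it. This removes waste as we have defined it, but the remedy is fragile. In Lemma 5(b), obtain $v'$ from $v$ by lowering each of the last $r$ coordinates by $\epsilon/r$, where $0<\epsilon\le t_N$. Replace $v$ in $X$ by the two vectors $u^*$ and $v'$.

The new problem is a subset of the old one and contains $u^*$ and every $x^j$. The first $N$ stages therefore fix the same values. The remaining stages maximize the excess and yield $\bar u=u^*$. Any point $z\ge u^*$ of the new convex hull has $z_N=1$ and $z_n\ge u^*_n$, and so equals $u^*$. The outcome is now Pareto optimal, and the extra step does nothing. Yet $v'$ would give the parties in the fair region at least $\theta\gamma\Delta$ more utility, at a total cost of $\epsilon\Delta$ to the best-off.

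A sturdier final step is to maximize the total of the partial sums $\sum_{i\le k}u_{\langle i\rangle}$ without letting any of them decrease, as in equitable optimization (Kostreva and Ogryczak 1999; see also Eichfelder, Karsu and Ulus 2026). It returns an ideal vector whenever one exists. It escapes our lower bounds because it reopens the frozen values.

## 10 Conclusion

Freezing utilities one at a time has a cost that is separate from the trade-off between fairness and efficiency. It can be incurred on a convex feasible set in which both criteria select the same solution. Within the class of threshold procedures, the worst case cannot be improved on general problems. Under free disposal, fixing order statistics and using geometric weights improves it by a factor asymptotic to $\ln n$. No objectives with the same priority bound do asymptotically better.

These are worst-case results, and they do not say how often waste occurs in applications. We have not treated groups of unequal size or randomized objectives. The best guarantee on convex sets when $W$ is much larger than $n$ also remains open.
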